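# Robust Score Tests under Covariate-Adaptive Randomization with Treatment-Dependent Censoring: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing robust log-rank and score tests for covariate-adaptive randomization exclude an interaction between treatment and continuous covariates in the censoring mechanism. We allow the ratio of the two censoring survival functions to be an unknown function of time, $K$ randomization strata and $d$ bounded baseline covariates. Suppose that its logarithm and the hazard of observed failure have bounded Hölder norms of orders $a,b>0$ in these covariates, and that failure probabilities are bounded away from zero. If $K=o(n^{1-d/\{2(a+b)\}})$, we construct a score test that is uniformly asymptotically valid and has positive Pitman efficacy. It applies to every design based on the strata under which a fixed fraction of the patients can be paired across arms within strata. If the condition on $K$ fails, no test has both properties under any such design. For a fixed population with converging allocation proportions, a version that does not use $a$ or $b$ attains the local power envelope when $a+b>d/2$. This version is also valid, without any smoothness, under the conditions of Ye and Shao. For $a,b\le1$ we determine the order of the smallest detectable effect beyond the threshold.

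## 1. Introduction

Patients in a survival trial enter one at a time, and their treatments are usually assigned so as to balance prognostic factors. Common schemes are stratified permuted blocks, biased coins, urn designs and the minimization of Pocock and Simon (1975). They make the assignments dependent, so a test justified for simple randomization needs a new justification.

Ye and Shao (2020) gave one for the score of a possibly misspecified Cox model. Their main theorem is its null limit distribution, from which they obtain calibrated log-rank and score tests. We follow the labels of their 2018 preprint. The theorem requires finitely many strata, negligible or independent normal imbalances within strata, and censoring that is unaffected by treatment given the covariates.

The restriction on the design has since been relaxed. Minimization was treated by Johnson et al. (2022) and Zhao et al. (2022), building on Hu and Zhang (2020). Ye, Shao and Yi (2024) obtained covariate-adjusted log-rank tests, for marginal or stratum-level hypotheses, with one formula for all common designs.

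The restriction on censoring has changed less. Ye, Shao and Yi require either that the ratio of the censoring survival functions depend only on time, as in Kong and Slud (1997), or that censoring depend only on arm and stratum. They leave weighted tests for more general censoring under these designs to future work. Both conditions fail if, for example, a drug causes more withdrawal in older patients and age is recorded more finely than the strata. The usual score is then biased in general (DiRienzo and Lagakos, 2001).

For independent observations, such censoring can be handled by doubly robust or cross-fitted methods (Dukes et al., 2019; Christgau et al., 2023; Vansteelandt et al., 2024; Martinussen et al., 2026). These rely on a correct working model or on rates for estimated nuisance functions. The typical requirement is that a product of two estimation errors be $o_p(n^{-1/2})$. At the standard Hölder rates this means $(ab)^{1/2}>d/2$, which forces $a+b>d$. For uncensored independent data, $a+b>d/2$ suffices in related problems (Donald and Newey, 1994; Cattaneo et al., 2018; Liu et al., 2017), and the value $d/2$ cannot be lowered (Robins et al., 2009).

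This article determines how far the censoring condition can be removed under covariate-adaptive randomization. There are three contributions.

First, we prove asymptotic normality of a risk-set regression score when the effect of treatment on censoring varies with measured baseline covariates. Under the Hölder bounds described in the abstract, the result is uniform and conditional on the realized allocation. It allows $K=o(n^{1-d/\{2(a+b)\}})$ strata, and it needs no covariate density and no smoothness in time. The main new tool is a lemma showing that conditional assignment probabilities in a risk set stay smooth when stratum totals are fixed, however small the strata are.

Second, for a fixed population the test remains valid under Ye and Shao's assumptions. When $a+b>d/2$ it is locally optimal without a correct Cox model.

Third, the condition on $K$ is necessary for uniform validity together with positive efficacy, for every test and design.

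Section 2 gives the conditions. Section 3 constructs the test and states the results, and Section 4 summarizes them. Proofs are in the Appendix.

## 2. Design and Hypothesis Testing

### 2.1. Design

Let $V_i$ contain all covariates of patient $i$, which may be unmeasured or time-varying. It includes a stratum $Z_i\in\{1,\dots,K\}$ and a measured baseline vector $W_i\in[0,1]^d$, where $d\ge1$ is fixed. Their joint law is arbitrary. In particular, $Z_i$ may be a discretization of $W_i$.

Let $I_i\in\{0,1\}$ be the treatment. A design is a conditional distribution of $(I_1,\dots,I_n)$ given $(Z_1,\dots,Z_n)$. We call $\mathcal A=(Z_i,I_i)_{i\le n}$ the allocation. Let $n_{zj}$ be the number of patients in stratum $z$ and arm $j$, and put $n_z=n_{z0}+n_{z1}$, $D_n(z)=n_{z1}-n_{z0}$ and
$$
n_*=\sum_z\min(n_{z0},n_{z1})=\tfrac12\Big\{n-\sum_z|D_n(z)|\Big\}.
$$
We use one of the following properties.

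* **(B1)** For some $\eta>0$, $P(n_*\ge\eta n)\to1$ uniformly in the distribution of $Z_i$.
* **(B2)** $K$ is fixed, and $n_{zj}/n\to p_{zj}$ in probability for constants $p_{zj}>0$.

Simple randomization and the stratified block, biased coin and urn designs never favor the arm that leads in a stratum. Hence $E\{D_n(z)^2\mid Z_1,\dots,Z_n\}\le n_z$ and $E\sum_z|D_n(z)|\le(Kn)^{1/2}$, so (B1) holds whenever $K=o(n)$.

Ye and Shao assume that $n_z^{-1/2}D_n(z)$ either tends to zero, their (D1), or has independent normal limits, their (D2). Each implies (B2) once strata of probability zero are removed. Minimization with squared imbalances on a fixed population also satisfies (B2), because $D_n(z)=O_p(n^{1/2})$ (Hu and Zhang, 2020, Theorem 3.2).

### 2.2. Hypothesis testing

Let $X^*_{ij}$ and $C_{ij}$ be the potential failure and censoring times in arm $j$. Put
$$
Y_{ij}(t)=1\{\min(X^*_{ij},C_{ij})\ge t\},\qquad N_{ij}(t)=1\{X^*_{ij}\le\min(t,C_{ij})\}.
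$$
For the assigned arm, write $Y_i$ and $N_i$ for these processes, $X_i$ for the follow-up time and $\delta_i$ for the failure indicator. The analysis ends at a fixed $\tau<\infty$.

The vectors $(X^*_{i0},C_{i0},X^*_{i1},C_{i1},V_i)$ are i.i.d. Their law and $K$ may depend on $n$. We always assume:

* **(C1)** Given $Z_1,\dots,Z_n$, the assignments are independent of these vectors.
* **(C2)** Given $V_i$, the time $X^*_{ij}$ has hazard $\lambda_j(t,V_i)$ and is independent of $C_{ij}$.

The null hypothesis is $H_0:\lambda_1=\lambda_0$. Let $G_j(t,V_i)=P(C_{ij}\ge t\mid V_i)$. Ye and Shao's condition **(C3)** is $G_1=G_0$. We replace it by:

* **(C3′)** $G_1(t,V_i)=\psi(t,Z_i,W_i)\,G_0(t,V_i)$ on $(0,\tau]$ for an unknown function $\psi>0$.

Unmeasured covariates may thus affect both failure and censoring. Only those that modify the effect of treatment on censoring must be measured.

Define the at-risk probability $y_j$ and the hazard of observed failure $h_j$, both functions of $(t,z,w)$, by
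$$
y_j=E\{Y_{ij}(t)\mid Z_i=z,W_i=w\},\qquad y_jh_j=E\{Y_{ij}(t)\lambda_j(t,V_i)\mid Z_i=z,W_i=w\}.
$$
We treat null and alternative together through the model
$$
h_0=h,\quad h_1=e^\theta h,\quad y_1=\rho y_0,\qquad \rho=\psi\exp\Big\{-(e^\theta-1)\int_0^th(u,z,w)\,du\Big\}. \tag{1}
$$
By (C2), $E\{Y_{ij}(t)\mid V_i\}=G_j\exp(-\int_0^t\lambda_j)$. Therefore $H_0$ and (C3′) imply (1) with $\theta=0$. Under (C3′), model (1) also holds whenever $\lambda_j(t,V_i)=e^{j\theta}h(t,Z_i,W_i)$, which includes the Cox model.

For $a>0$ let $k=\lceil a\rceil-1$. For a measurable $f(t,z,w)$, let $\|f\|_a$ be the smallest number that bounds, for all $(t,z)$, its $w$-derivatives of orders $0,\dots,k$ and the $(a-k)$-Hölder constants of those of order $k$. Put $\|f\|_0=\sup|f|$. Let $\mathcal P_\theta$ be the set of laws satisfying (1) for some versions of $\psi$ and $h$ with
$$
\|\log\psi\|_a\le L,\qquad\|h\|_b\le L,\qquad\int_0^\tau (y_0h)(t,Z_i,W_i)\,dt\ge1/L\quad\text{a.s.} \tag{2}
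$$
Throughout, $s=a+b$, $\Phi$ is the standard normal distribution function, $\alpha\in(0,1/2)$ is the level, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

## 3. Theorems and Methods

### 3.1. Asymptotics of the Cox score

Let $U_\theta(0,\hat\beta_0)$ be the treatment score of a working Cox model with covariate $W_i$, where $\hat\beta_0$ is fitted under the null. Ye and Shao's Theorem 1 gives a centered normal null limit for $n^{-1/2}U_\theta(0,\hat\beta_0)$ under (C1)–(C3), (D1) or (D2), and nonsingular information.

That conclusion does not extend to (C3′), even for analytic $h$ and $\psi$. Take simple randomization, $W$ uniform on $[0,1]$ and $g=(2W-1)^2$. Give both arms failure hazard $1+g$, and censor only arm 1, at rate $g$. The symmetry $W\mapsto1-W$ makes the limit of $\hat\beta_0$ zero. With $\bar y_j=Ey_j$ and $m(t)=E(ge^{-tg})/E(e^{-tg})$, the law of large numbers gives
$$
n^{-1}U_\theta(0,\hat\beta_0)\xrightarrow{P}\int_0^\tau\frac{\bar y_0\bar y_1}{2(\bar y_0+\bar y_1)}\{m(2t)-m(t)\}\,dt.
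$$
The limit is negative because $m$ is strictly decreasing. Calibrating the variance cannot remove this bias, so the numerator has to change.

### 3.2. Constructing a robust score test

Divide $[0,1]^d$ into $J^d$ equal cubes. A *cell* is a stratum together with a cube. At time $t$, within each cell, regress $I_i$ on the polynomials in $W_i$ of degree at most $\ell$, by least squares among the patients at risk. Let $r_i(t)$ be the residual, which is well defined even for a singular regression. Set $r_i(t)=0$ if $Y_i(t)=0$. Define
$$
U_R=\sum_i\int_0^\tau r_i\,dN_i,\qquad\hat\sigma^2=\frac1n\sum_i\int_0^\tau r_i^2\,dN_i,\qquad T_R=\frac{U_R}{n^{1/2}\hat\sigma}, \tag{3}
$$
with $T_R=0$ if $\hat\sigma=0$. The formula does not involve the design.

For $J=1$ and $\ell=0$, $U_R$ is the stratified log-rank numerator. In general it is the score for $\theta$ in (1), with the cumulative hazard estimated by the least squares method of Aalen (1989). Robustness properties of that method with a fixed set of regressors were found by Vansteelandt et al. (2014); see also Dukes et al. (2019).

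To see why (3) works, index vectors by the risk set and write $r=MI$, where $M=M(t)$ is the residual projection. When $\theta=0$, $U_R$ is a martingale plus the drift $\int r'h\,dt$. Let $\mu$ be the conditional mean of $I$ given the risk set, the covariates and the number treated among those at risk in each stratum. Then
$$
r'h=(M\mu)'(Mh)+(I-\mu)'Mh. \tag{4}
$$
The second term is centered. The first is a product of two approximation errors, as in Donald and Newey (1994).

The difficulty is that $\mu$ is not a propensity score, since each coordinate depends on everyone at risk in the stratum. Lemma 1 in the Appendix shows that $\mu$ is nevertheless as well approximated by local polynomials as $\psi$ is. The first term of (4) then has order at most $nJ^{-s}$ under the null.

Put $\pi=n_{z1}\rho/(n_{z0}+n_{z1}\rho)$ and, summing over nonempty strata,
$$
\sigma_n^2=\frac1n\sum_zn_{z0}\int_0^\tau E(\pi y_0h\mid Z_i=z)\,dt .
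$$

**Theorem 1.** *Fix $a,b,L,\eta,\Gamma>0$ and an integer $\ell\ge\max(a,b)-1$. Suppose that*
$$
KJ^d/n\to0,\qquad n^{1/2}J^{-s}\to0. \tag{5}
$$
*Then, under any design,*
$$
\sup_x\big|P(T_R-n^{1/2}\theta\sigma_n\le x\mid\mathcal A)-\Phi(x)\big|\to0
$$
*uniformly over $|\theta|\le\Gamma n^{-1/2}$, laws in $\mathcal P_\theta$, and allocations with $n_*\ge\eta n$. Over the same range, $\sigma_n$ is bounded away from zero.*

A sequence $J$ satisfying (5) exists exactly when
$$
K=o\big(n^{1-d/(2s)}\big). \tag{6}
$$

For a fixed population, one choice of $(\ell,J)$ serves all smoothness levels, and one of the two functions may be merely bounded and measurable.

**Theorem 2.** *Assume (B2), and take $\ell=\lfloor d/2\rfloor$ and $J=\lceil(n/\log n)^{1/d}\rceil$. Suppose that the law of $(Z_i,W_i)$ and the functions $y_0,h,\psi$ do not depend on $n$, and that $EN_{i0}(\tau)>0$.*

*(i) Let (1) hold with $\theta=\gamma n^{-1/2}$. If $\|\log\psi\|_a+\|h\|_b<\infty$ for some $a,b\ge0$ with $a+b>d/2$, then $T_R\xrightarrow{D}N(\gamma\sigma,1)$, where*
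$$
\sigma^2=\sum_z\int_0^\tau E\Big(\frac{p_{z0}\,p_{z1}\psi}{p_{z0}+p_{z1}\psi}\,y_0h\ \Big|\ Z_i=z\Big)dt .
$$

*(ii) Under $H_0$ and (C3), $T_R\xrightarrow{D}N(0,1)$ with no smoothness or boundedness condition on $h$.*

By part (ii), $T_R$ is valid in the whole setting of Ye and Shao's theorem. Part (i) adds three kinds of protection:

1. The hazard may be any bounded function if $\log\psi$ has smoothness above $d/2$.
2. The function $\log\psi$ may be any bounded function if the hazard has smoothness above $d/2$, as it does in a Cox model with bounded baseline hazard.
3. The smoothness may be divided between the two functions in any proportion.

### 3.3. Asymptotic efficiency

Pitman's efficacy of $T_R$ in Theorem 2(i) is $\gamma^2\sigma^2$. Under (C3) and equal allocation, $\sigma^2=EN_{i0}(\tau)/4$. This is the value that Ye and Shao obtain for their calibrated score test when the working Cox model is correct. Here it is attained for every bounded $h$. It is also the best possible value.

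**Theorem 3.** *In the setting of Theorem 2(i), let $V_i=(Z_i,W_i)$ and $\gamma>0$, and keep the censoring laws fixed. Consider tests with asymptotic level at most $\alpha$ along every null sequence $\lambda_0=\lambda_1=h\exp(n^{-1/2}g)$, where $g$ is a polynomial in $(t,w)$ in each stratum. Against $\lambda_j=h\exp(j\gamma n^{-1/2})$, their limiting power is at most $\Phi(\gamma\sigma-z_\alpha)$. The test that rejects when $T_R>z_\alpha$ belongs to this class and attains the bound.*

### 3.4. Limits of robustness

We next ask whether another test or design could improve on (6). Let $\varphi$ be any test based on the observed data, and put $L_0=5/(1-e^{-2\tau})$.

**Theorem 4.** *Let $a,b>0$ and $L\ge L_0$. There are $c,C>0$, depending only on $(a,b,d,\tau)$, such that for every design and every test,*
$$
\inf_{\mathcal P_\theta}E\varphi-\sup_{\mathcal P_0}E\varphi\le C\,n^{1/2}\theta\,\Big(\frac{n\theta^{d/s}}K\Big)^{1/2}
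$$
*whenever $0<\theta\le c$ and $n\theta^{d/s}\le cK$. The bound also holds for designs that use $W_1,\dots,W_n$.*

The laws in the proof have no unmeasured covariates, and their covariate distribution is known.

Call a sequence of tests *robust with positive efficacy* if, for some $\sigma_0>0$ and all $\gamma>0$,
$$
\limsup_n\sup_{\mathcal P_0}E\varphi_n\le\alpha,\qquad\liminf_n\inf_{\mathcal P_{\gamma/\sqrt n}}E\varphi_n\ge\Phi(\gamma\sigma_0-z_\alpha).
$$

**Corollary 1.** *Let $a,b>0$ and $L\ge L_0$. If (6) holds, the test $T_R>z_\alpha$ of Theorem 1 is robust with positive efficacy under every design satisfying (B1). If (6) fails, no test is robust with positive efficacy under any design. For fixed $K$, the dividing condition is $a+b>d/2$.*

Beyond the threshold, Theorem 4 gives the correct order of the detectable effect when both smoothness orders are at most one.

**Theorem 5.** *Let $0<a,b\le1$, $L\ge L_0$, $\eta>0$ and $n^{1-d/(2s)}\le K\le n$. Put $\vartheta_n=(K/n^2)^{s/(2s+d)}$.*

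*(i) There are a constant $A$ and a test, depending on $(a,b,d,L,\tau,\eta,\alpha)$, with the following property for large $n$. Given any allocation with $n_*\ge\eta n$, its type I error on $\mathcal P_0$ and its type II error on $\mathcal P_{A\vartheta_n}$ are at most $\alpha$.*

*(ii) If $0<\theta=o(\vartheta_n)$, then under any design, tests of level $\alpha$ on $\mathcal P_0$ satisfy $\limsup_n\inf_{\mathcal P_\theta}E\varphi_n\le\alpha$.*

## 4. Conclusions

1. When treatment and covariates interact in censoring, the log-rank and misspecified Cox scores can have bias of order $n$.
2. Under (C3′), (2) and (6), the statistic (3) gives a uniformly valid test for every design satisfying (B1).
3. For a fixed population and a design satisfying (B2), the test is valid under (C3) without smoothness. It is locally optimal under the conditions of Theorem 3.
4. Condition (6) is necessary for robustness with positive efficacy. It measures how much smoothness is needed to support a finer stratification.

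The results are asymptotic, and we report no simulations. The number of regressors grows quickly with $d$, so the method is suited to a few continuous covariates. Condition (C3′) does not cover effects of treatment on censoring that are modified by unmeasured or time-varying covariates. We have not determined the detection rate beyond the threshold when $\max(a,b)>1$. The results of Aronow and Lopatto (2026) on variance estimation suggest that it has a different form.

## Appendix

The symbols $c$ and $C$ denote positive constants depending only on the fixed parameters. The unsubscripted norm $\|\cdot\|$ is Euclidean.

### A.1. Bernoulli variables with a fixed total

Take independent Bernoulli variables with odds $\rho_1,\dots,\rho_k>0$ and means $\pi_1,\dots,\pi_k$. Condition on the event, of probability $\omega$, that their sum is $m$. Let $B$ have this conditional law, and put $\mu(\rho)=EB$. The law is unchanged when all odds are multiplied by a constant.

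This is the rejective sampling of Hájek (1964). The negative correlation used in part (a) below is known (Chen et al., 1994), and part (b) is a standard entropy argument.

**Lemma 1.**

*(a) The eigenvalues of $\operatorname{cov}(B)$ are at most $1/2$, and $\|\mu(\rho)-\mu(\tilde\rho)\|\le\frac12\|\log\rho-\log\tilde\rho\|$.*

*(b) $2\|\mu-\pi\|^2\le\log(1/\omega)$.*

*(c) Let $q\ge1$ be an integer. Suppose that the odds $\rho_i$, $i\in S$, lie in a subinterval of $[e^{-L},e^L]$ of length $\Delta$. There is a polynomial $F$ of degree less than $q$, with coefficients bounded in terms of $(q,L)$ only, such that $|\mu_i-F(\rho_i)|\le e^{qL}\Delta^q$ for all $i\in S$.*

*Proof.* Let $\mathsf S_j(A)$ be the $j$th elementary symmetric polynomial in the odds with indices outside $A$, taken to be zero when $j$ is out of range.

(a) For $A=\{i,l\}$ with $i\ne l$, Newton's inequalities give
$$
\mathsf S_m(\emptyset)^2\operatorname{cov}(B_i,B_l)=\rho_i\rho_l\{\mathsf S_{m-2}(A)\mathsf S_m(A)-\mathsf S_{m-1}(A)^2\}\le0 .
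$$
Each row of $\operatorname{cov}(B)$ sums to zero, so its absolute sum is $2\operatorname{var}(B_i)\le1/2$. This bounds the eigenvalues. The second claim follows because $\operatorname{cov}(B)$ is the Jacobian of $\mu$ with respect to $\log\rho$.

(b) For any vector $x$, Jensen's inequality and Hoeffding's lemma give
$$
e^{x'(\mu-\pi)}\le Ee^{x'(B-\pi)}\le\omega^{-1}e^{\|x\|^2/8}.
$$
Take $x=4(\mu-\pi)$.

(c) Let $f(x)$ be the coefficient of $\zeta^m$ in the formal power series
$$
\frac1{\mathsf S_m(\emptyset)}\cdot\frac{x\zeta}{1+x\zeta}\prod_{l=1}^k(1+\rho_l\zeta).
$$
Then $f(\rho_i)=\rho_i\mathsf S_{m-1}(\{i\})/\mathsf S_m(\emptyset)=\mu_i$.

Let $A\subset S$ consist of $j+1\ge2$ indices with distinct odds. The divided difference of $x\mapsto x\zeta/(1+x\zeta)$ at these odds is $-(-\zeta)^j/\prod_{i\in A}(1+\rho_i\zeta)$. The divided difference of $f$ is therefore
$$
f[\rho_i:i\in A]=(-1)^{j-1}\mathsf S_{m-j}(A)/\mathsf S_m(\emptyset).
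$$
Keep only those terms of $\mathsf S_m(\emptyset)$ that use $j$ specified members of $A$ and omit the remaining member. This gives $\mathsf S_m(\emptyset)\ge e^{-jL}\mathsf S_{m-j}(A)$. Every such divided difference of order $j$ is thus at most $e^{jL}$ in absolute value, and this also holds for $j=0$.

Let $F$ interpolate $f$ at $q$ distinct odds from $S$, or at all of them if there are fewer. Newton's interpolation formula bounds the coefficients of $F$, and its remainder formula gives the error bound. ∎

### A.2. Risk-set projections

Condition on $\mathcal A$. By (C1), the triples $(W_i,X_i,\delta_i)$ are independent, with laws determined by $(Z_i,I_i)$. The statistics in (3) are symmetric in the patients. We may therefore permute patients uniformly at random within strata without changing the law of these statistics.

Denote the resulting probability by $\mathbb P$ and its expectation by $\mathbb E$. Under $\mathbb P$ the $Z_i$ are fixed, and the assignment vector is uniform among those with the given counts $n_{zj}$.

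Let $\mathbb Q$ be the same model with independent Bernoulli$(n_{z1}/n_z)$ assignments. Then $\mathbb P=\mathbb Q(\cdot\mid\mathcal E)$, where $\mathcal E$ is the event that the counts equal $n_{zj}$. Since $n_{z1}$ is a mode of its binomial law,
$$
\log\{1/\mathbb Q(\mathcal E)\}\le\sum_z\log(1+n_z)\le K\log(1+n/K). \tag{7}
$$

Fix $t$, and let $\mathcal G_t$ be generated by all $W_i$, $Y_i(t)$ and $I_i\{1-Y_i(t)\}$. Vectors are indexed by the risk set, and $f_i$ means $f(t,Z_i,W_i)$.

Under $\mathbb Q(\cdot\mid\mathcal G_t)$, the assignments of patients at risk are independent, with odds $(n_{z1}/n_{z0})\rho_i$ and means $\pi_i$. Under $\mathbb P(\cdot\mid\mathcal G_t)$ they are further conditioned on their stratum totals. The strata are then independent, and Lemma 1 applies to each. Put $\mu=\mathbb E(I\mid\mathcal G_t)$. In a stratum with only one arm, $I=\mu=\pi$ is constant and the bounds on assignments below are trivial.

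The projection $M$ is $\mathcal G_t$-measurable, and $\mathrm{Id}-M$ has rank at most $\kappa=KJ^d\binom{\ell+d}d$. For a vector process $f$ put
$$
|f|_n^2=\frac1n\int_0^\tau\mathbb E\|f(t)\|^2\,dt .
$$

**Lemma 2.** *Assume (1) with $\|h\|_0\le L$ and $|\theta|\le1$. Let $0<a,b\le\ell+1$, and let $g$ and $\tilde h$ be any functions with $\|g\|_a\le L$ and $\|\tilde h\|_b\le L$. Then*
$$
|Mh|_n\le CJ^{-b}+|h-\tilde h|_n, \tag{8}
$$
$$
|M\mu|_n\le CJ^{-a}+C|\theta|+|\log\psi-g|_n, \tag{9}
$$
$$
|r-(I-\pi)|_n\le|M\mu|_n+(\tau\kappa/n)^{1/2}+\{\tau(K/n)\log(1+n/K)\}^{1/2}, \tag{10}
$$
$$
n^{-1/2}\,\mathbb E\Big|\int_0^\tau r'h\,dt\Big|\le n^{1/2}|M\mu|_n|Mh|_n+\tau^{1/2}|Mh|_n. \tag{11}
$$

*Proof.* On each cube, $\tilde h$ is within $CJ^{-b}$ of a Taylor polynomial of degree at most $\ell$. The contraction $M$ annihilates cellwise polynomials, which proves (8).

For (9), let $\tilde\mu$ be the mean vector with the same stratum totals and odds $e^{g_i}$. Since $|\log\rho-\log\psi|\le C|\theta|$, Lemma 1(a) gives
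$$
|\mu-\tilde\mu|_n\le C|\theta|+|\log\psi-g|_n.
$$
Within a cell, $e^g$ varies by at most $CJ^{-\min(a,1)}$. Lemma 1(c) with $q=\lceil a\rceil$ gives a polynomial $F$ with bounded coefficients such that $|\tilde\mu_i-F(e^{g_i})|\le CJ^{-a}$ in that cell. By the chain rule, $w\mapsto F(e^{g(t,z,w)})$ has Hölder norm of order $a$ at most $C$. On the cube it is therefore within $CJ^{-a}$ of a polynomial of degree at most $\ell$. Hence $\|M\tilde\mu\|^2\le CnJ^{-2a}$, and (9) follows.

For (10), write
$$
r-(I-\pi)=M\mu-(\mathrm{Id}-M)(I-\mu)-(\mu-\pi).
$$
By Lemma 1(a), the middle term has expected squared norm at most $\kappa/2$. Put $\omega_t=\mathbb Q(\mathcal E\mid\mathcal G_t)$. Summing Lemma 1(b) over strata gives $2\|\mu-\pi\|^2\le\log(1/\omega_t)$. Also,
$$
\mathbb E(1/\omega_t)=\mathbb Q(\omega_t>0)/\mathbb Q(\mathcal E)\le1/\mathbb Q(\mathcal E).
$$
Jensen's inequality and (7) now give (10).

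For (11), use (4). The second term there has conditional second moment at most $\|Mh\|^2/2$, by Lemma 1(a). Apply the Cauchy–Schwarz inequality to each term. ∎

We use Rebolledo's theorem in the following form (Andersen et al., 1993, Theorem II.5.1). Let $N_i$ be counting processes with intensities $\beta_i$ and no common jumps. Let $f_{ni}$ be predictable and bounded for each $n$. Suppose that, in probability,
$$
\sum_i\int_0^\tau f_{ni}^2\beta_i\,dt\to\sigma^2,\qquad\sum_i\int_0^\tau f_{ni}^21(|f_{ni}|>\epsilon)\beta_i\,dt\to0\quad\text{for all }\epsilon>0.
$$
Then $\sum_i\int_0^\tau f_{ni}(dN_i-\beta_i\,dt)\xrightarrow{D}N(0,\sigma^2)$ and $\sum_i\int_0^\tau f_{ni}^2\,dN_i\xrightarrow{P}\sigma^2$.

**Lemma 3.** *Consider a sequence of laws and allocations satisfying (1), with $\|h\|_0\le L$, $n^{1/2}\theta\to\gamma$, $\sigma_n\to\sigma>0$ and $\kappa=o(n)$. Suppose that*
$$
|M\mu|_n\to0,\qquad|Mh|_n\to0,\qquad n^{1/2}|M\mu|_n|Mh|_n\to0. \tag{12}
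$$
*Then $n^{-1/2}U_R\xrightarrow{D}N(\gamma\sigma^2,\sigma^2)$ and $\hat\sigma^2\xrightarrow{P}\sigma^2$.*

*Proof.* Put $\tilde r=r-(I-\pi)$. By (10), $|\tilde r|_n\to0$.

Given the assignments, each of
$$
\frac1n\sum_i\int_0^\tau Y_i(I_i-\pi_i)^2h_i\,dt,\qquad\frac1n\sum_i\int_0^\tau Y_i(I_i-\pi_i)I_ih_i\,dt
$$
is an average of independent variables bounded by $L\tau$. Both have mean $\sigma_n^2$, because $n_{z1}y_1(1-\pi)=n_{z0}y_0\pi$. The Chebyshev and Cauchy–Schwarz inequalities yield
$$
\frac1n\sum_i\int_0^\tau r_i^2h_i\,dt\xrightarrow{P}\sigma^2,\qquad\frac1n\sum_i\int_0^\tau r_iI_ih_i\,dt\xrightarrow{P}\sigma^2. \tag{13}
$$

Use the filtration generated by all $(W_i,I_i)$ and the observed follow-up. In it, $N_i$ has intensity $Y_ie^{\theta I_i}h_i$, and $r_i$ is predictable with $|r_i|\le n^{1/2}$. Decompose
$$
U_R=\sum_i\int_0^\tau r_i(dN_i-Y_ie^{\theta I_i}h_i\,dt)+\int_0^\tau r'h\,dt+(e^\theta-1)\sum_i\int_0^\tau r_iI_ih_i\,dt .
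$$
After division by $n^{1/2}$, the second term tends to zero by (11), and the third tends to $\gamma\sigma^2$ by (13).

For the first term take $f_{ni}=n^{-1/2}r_i$. Its predictable variation tends to $\sigma^2$ by (13). If $|r_i|>2$, then $|r_i|\le2|\tilde r_i|$. For large $n$ the Lindeberg sum therefore has expectation at most $C|\tilde r|_n^2\to0$. Rebolledo's theorem gives both conclusions. ∎

### A.3. Proofs of Theorems 1–3

*Proof of Theorem 1.* By (2), $\rho\ge c$. Hence
$$
n_{z0}\pi\ge\tfrac12\min(n_{z0},n_{z1}\rho)\ge c\min(n_{z0},n_{z1}),
$$
and $c\eta/L\le\sigma_n^2\le1$. Lemma 2 with $g=\log\psi$ and $\tilde h=h$ gives
$$
|M\mu|_n\le C(J^{-a}+n^{-1/2}),\qquad|Mh|_n\le CJ^{-b}.
$$
Thus (5) implies (12) and $\kappa=o(n)$.

Any sequence of admissible laws and allocations has a subsequence along which $n^{1/2}\theta$ and $\sigma_n$ converge. Along it, Lemma 3 gives $T_R-n^{1/2}\theta\sigma_n\xrightarrow{D}N(0,1)$. Since $\Phi$ is continuous, this proves the uniform statement. ∎

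*Proof of Theorem 2.* By conditioning, it suffices to treat deterministic allocations with $n_{zj}/n\to p_{zj}$. Note that $\kappa=O(n/\log n)$.

(i) Dominated convergence gives $\sigma_n\to\sigma>0$. Replace $a$ and $b$ by their minima with $\ell+1$. Because $\ell+1>d/2$, we still have $s>d/2$, and so $n^{1/2}J^{-s}\to0$. If $a,b>0$, then (12) follows as in Theorem 1.

Suppose that $b=0$. Polynomials are dense in $L^2$ of any finite Borel measure on $[0,\tau]\times[0,1]^d$. For each $\epsilon>0$ we can therefore choose $\tilde h$, polynomial in each stratum, with $|h-\tilde h|_n\le\epsilon$ for all $n$. Inequality (8), used with order 1 and a sufficiently large $L$, gives $\limsup|Mh|_n\le\epsilon$. Thus $|Mh|_n\to0$. Since $a>d/2$, (9) gives $n^{1/2}|M\mu|_n=O(1)$, and (12) holds.

If $a=0$, approximating $\log\psi$ in the same way gives $|M\mu|_n\to0$, while $n^{1/2}|Mh|_n\to0$. Lemma 3 applies in every case.

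(ii) Here $\theta=0$ and $\psi=1$. Also $0<\sigma^2<\infty$, since $\int_0^\tau y_0h\,dt\le1$. Fix a large $L$, and let $S$ be the set of patients with an observed failure by time $\tau$ and $h(X_i,Z_i,W_i)>L$.

Recode these failures as censored. This leaves $y_j$ and $r_i$ unchanged and replaces $h$ by $h1(h\le L)$. Lemmas 2 and 3 concern only the law of the observed data, so the proof of (i), with $b=0$, applies to the recoded data. Their normalized score tends to $N(0,\sigma_{(L)}^2)$ and their variance estimator tends to $\sigma_{(L)}^2$, where $\sigma_{(L)}\uparrow\sigma$ as $L\to\infty$. Moreover,
$$
\mathbb E|S|/n\le\epsilon_L:=\max_z\int_0^\tau E\{y_0h1(h>L)\mid Z_i=z\}\,dt\to0\quad(L\to\infty).
$$

For $i\in S$, let $u_i$ be the $i$th column of $M(X_i)$, extended by zeros to $\mathbb R^n$. With $I$ now denoting the full assignment vector, $r_i(X_i)=u_i'I$. The vector $u_i$ has norm at most one and sums to zero in each stratum.

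These vectors are orthogonal, by the argument for recursive residuals (Brown et al., 1975). Indeed, failure times are almost surely distinct. If $X_i<X_k$, then $u_k$ is supported in the risk set at $X_i$ and is orthogonal to all cellwise polynomials. Hence $M(X_i)u_k=u_k$. It follows that $u_i'u_k$ is the $i$th coordinate of $u_k$, which is zero.

Under $H_0$ and (C3), $I$ is independent of $(W_i,X_i,\delta_i)_{i\le n}$ under $\mathbb P$, and so of $S$ and the $u_i$. Its mean is constant in each stratum. Lemma 1(a) with equal odds gives
$$
\frac1n\,\mathbb E\Big(\sum_{i\in S}u_i'I\Big)^2\le\frac{\epsilon_L}2,\qquad\frac1n\,\mathbb E\sum_{i\in S}(u_i'I)^2\le\frac{\epsilon_L}2 .
$$
These bound the changes in $n^{-1/2}U_R$ and $\hat\sigma^2$ caused by recoding. Let $n\to\infty$ and then $L\to\infty$. ∎

*Proof of Theorem 3.* Fix $g$ and put $f_i=\gamma I_i-g_i$. The covariate, design and censoring factors cancel in the likelihood ratio of the alternative to the null sequence. Its logarithm is
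$$
\sum_i\int_0^\tau\Big\{n^{-1/2}f_i\,dN_i-Y_ih_ie^{g_i/\sqrt n}\big(e^{f_i/\sqrt n}-1\big)\,dt\Big\}.
$$
The functions $f_i,g_i,h_i$ are bounded. Taylor expansion, the law of large numbers given $\mathcal A$, and Rebolledo's theorem show that its null limit is $N(-v/2,v)$, where
$$
v=\sum_{z,j}p_{zj}\int_0^\tau E\{(\gamma j-g)^2\psi^jy_0h\mid Z_i=z\}\,dt .
$$
The Neyman–Pearson lemma and Le Cam's third lemma bound the limiting power by $\Phi(v^{1/2}-z_\alpha)$. Letting $g$ tend in $L^2$ to $\gamma p_{z1}\psi/(p_{z0}+p_{z1}\psi)$ makes $v$ tend to $\gamma^2\sigma^2$. This proves the bound.

Along each null sequence, $\psi$ is unchanged, and the hazards have bounded norm $\|\cdot\|_b$ and converge uniformly to $h$. The proof of Theorem 2(i) therefore gives $T_R\xrightarrow{D}N(0,1)$ along it. Theorem 2(i) gives the stated power. ∎

### A.4. Proofs of Theorem 4 and Corollary 1

We compare mixtures over independent signs, following Birgé and Massart (1995) and Robins et al. (2009). The censoring laws are chosen so that a single patient has the same law under the null mixture as under a mixture with an exactly constant hazard ratio.

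*Construction.* Fix a small $c_0\le1/8$, and let $\theta\le c_0^2$. Put
$$
m=\lfloor(c_0^2/\theta)^{1/s}\rfloor,\qquad x=c_0m^{-a},\qquad u=\tanh(\theta/2)/x .
$$
Then $u\le c_0m^{-b}$, $e^\theta=(1+xu)/(1-xu)$ and $e^\theta-1\le3xu$.

Divide $[0,1]^d$ into $m^d$ equal cubes, and take in each the concentric cube of half the side. Let $W$ be uniform on the union of the smaller cubes. Let $Z$ be uniform on $\{1,\dots,K\}$ and independent of $W$, and set $V=(Z,W)$. This gives $R=Km^d$ equally likely bins. Since $R$ is at least a constant times $K\theta^{-d/s}$, we have $R\ge n$ if the constant $c$ in the theorem is small enough.

Give each bin an independent uniform sign $v$. In arm $j$, let failure be exponential with rate $h_j$. Independently, let censoring occur at time zero with probability $1-q_j$, and otherwise be exponential with rate $2-h_j>0$. Take $h_0=1+uv$ and $q_0=1/2$, and
$$
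\begin{aligned}
\text{null:}&\quad h_1=h_0, & q_1&=(1+xv)/2;\\
\text{alternative:}&\quad h_1=e^\theta h_0, & q_1&=(1-xv)/2.
\end{aligned}
$$

*Membership in the classes.* Under the null, $\log\psi=\log(1+xv)$. Under the alternative,
$$
\log\psi=\log(1-xv)+(e^\theta-1)(1+uv)t.
$$
As $v=\pm1$, both have the form $A_1(t)+A_2(t)v$, with $|A_1|\le Cc_0$ and $|A_2|\le Cx$.

Extend $v$ to $[0,1]^d$ using rescaled copies of a fixed smooth bump, equal to one on each smaller cube and supported inside the larger cube. Then $\|v\|_a\le Cm^a$ and $\|v\|_b\le Cm^b$. For small $c_0$ we obtain $\|\log\psi\|_a\le1$ and $\|h_0\|_b\le2$. Finally, $y_0=e^{-2t}/2$ gives $\int_0^\tau y_0h_0\,dt\ge1/L_0$. For every choice of signs, the two laws thus belong to $\mathcal P_0$ and $\mathcal P_\theta$, respectively.

*One patient.* Given $X>0$, the time $X$ is exponential with rate 2 and independent of $\delta$. Only three outcomes therefore matter: censoring at zero, failure, and later censoring. Four times their probabilities are
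$$
\begin{array}{llll}
\text{arm 0:}&2,&1+uv,&1-uv;\\
\text{arm 1, null:}&2-2xv,&1+xu+(u+x)v,&1-xu+(x-u)v;\\
\text{arm 1, alternative:}&2+2xv,&1+xu+(u-x+\epsilon)v,&1-xu-(x+u+\epsilon)v,
\end{array}
$$
where $\epsilon=(e^\theta-1)(u-x)$ satisfies $|\epsilon|\le\min(x,u)/8$.

In each arm, the probabilities averaged over $v$ are the same under both hypotheses. Call them $\bar p$. The null and alternative probabilities are $\bar p(1+v\chi+v\xi)$ and $\bar p(1+v\chi-v\xi)$. Taking half-sums and half-differences of the coefficients of $v$ above shows that $|\chi|\le2u$ and $|\xi|\le2x$.

*The whole trial.* The law of $(Z_i,W_i,I_i)_{i\le n}$ depends neither on the hypothesis nor on the signs, even if the design uses the $W_i$. Given these variables, the bins are independent under either mixture. In a bin with $k$ patients, the two mixture densities relative to the product of the $\bar p$ are
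$$
f_\pm=\frac12\sum_{v=\pm1}\prod_{i=1}^k(1+v\chi_i\pm v\xi_i)\ge2^{-k}.
$$
Expanding the products gives
$$
f_+-f_-=2\sum_{S,S'}\prod_{i\in S}\chi_i\prod_{i\in S'}\xi_i,
$$
where the sum is over disjoint sets $S,S'$, both of odd size. The difference vanishes for $k\le1$ and is at most $8\cdot3^kxu$ in absolute value otherwise. The Kullback–Leibler divergence in the bin is bounded by the chi-squared divergence, and hence by $64\cdot18^k(xu)^21(k\ge2)$.

A bin has $k$ patients with probability at most $(n/R)^k/k!$. Since $n\le R$ and $xu\le\theta$, the total divergence is at most $C\theta^2n^2/R$. Pinsker's inequality bounds the total variation distance between the mixtures by $C\theta nR^{-1/2}$. The left side in Theorem 4 is at most this distance, and the lower bound on $R$ completes the proof. ∎

*Proof of Corollary 1.* Sufficiency follows from Theorem 1 and (B1).

If (6) fails, then $K\ge\epsilon n^{1-d/(2s)}$ along a subsequence, for some $\epsilon>0$. With $\theta=\gamma n^{-1/2}$, we have $n\theta^{d/s}/K\le\gamma^{d/s}/\epsilon$ along it. For all small $\gamma$, Theorem 4 shows that a test that is robust with positive efficacy must satisfy
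$$
\Phi(\gamma\sigma_0-z_\alpha)-\alpha\le C\epsilon^{-1/2}\gamma^{1+d/(2s)} .
$$
Dividing by $\gamma$ and letting $\gamma\downarrow0$ contradicts $\sigma_0>0$. ∎

### A.5. Proof of Theorem 5

We have $K=n^2\vartheta_n^{2+d/s}$, $n\vartheta_n^2\ge1$ and $\vartheta_n\to0$. In part (ii), therefore, $n\theta^{d/s}/K\to0$, and the bound of Theorem 4 equals $C(\theta/\vartheta_n)^{1+d/(2s)}\to0$.

For part (i) we use close pairs, as Robins et al. (2008) do for variance estimation. Take $J=\lceil\vartheta_n^{-1/s}\rceil$. The number of cells $R=KJ^d$ satisfies $n\le R\le2^dn^2\vartheta_n^2$. In each cell, form as many disjoint treated–control pairs as possible, in order of arrival. Give a pair with treated member $i$ and control member $k$ the score
$$
\int_0^\tau(Y_k\,dN_i-Y_i\,dN_k)\in\{-1,0,1\}.
$$

*Number of pairs.* For a lower bound, retain only the first $\min(n_{z0},n_{z1})$ patients of each arm in stratum $z$. They form $Q=\sum_l\min(B_l,B'_l)$ pairs, where $l$ runs over cells. For each $l$, the counts $B_l$ and $B'_l$ are independent binomials with a common mean $\nu_l$, and $\sum_l\nu_l=n_*$.

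The Paley–Zygmund inequality gives $P(B_l>\nu_l/2)\ge\nu_l/\{4(1+\nu_l)\}$. Since $\max(1,\nu_l/2)\ge(1+\nu_l)/3$,
$$
EQ\ge\sum_l\frac{\nu_l^2}{48(1+\nu_l)}\ge\frac{n_*^2}{48(R+n_*)}\ge c\,\vartheta_n^{-2}.
$$
Deleting one patient lowers $Q$ by at most one, and at most $2Q$ patients have this effect. The Efron–Stein inequality gives $\operatorname{var}(Q)\le2EQ$. With probability tending to one uniformly, there are thus at least $c\vartheta_n^{-2}/2$ pairs.

*Mean score.* Given $\mathcal A$ and the cell memberships, the scores are independent. Let $\bar E$ denote expectation over the covariate law in a cell, and let a prime denote evaluation at an independent copy. The mean score of a pair is
$$
(e^\theta-1)\int_0^\tau\bar E(\rho y_0h)\,\bar E(y_0)\,dt+\frac12\int_0^\tau\bar E\{y_0y_0'(\rho-\rho')(h-h')\}\,dt .
$$
For $0\le\theta\le1$, the second term is at most $C(J^{-a}+\theta)J^{-b}$ in absolute value.

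For the first term, put $f=\bar E(y_0h)$. Then $\bar Ey_0(t)\ge\int_t^\tau f$, so
$$
\int_0^\tau f\,\bar E(y_0)\,dt\ge\frac12\Big(\int_0^\tau f\,dt\Big)^2\ge\frac1{2L^2}.
$$
As $\rho\ge c$, the first term is at least $c\theta$.

For large $n$, the mean score is therefore at most $C\vartheta_n$ on $\mathcal P_0$ and at least $(cA/2-C)\vartheta_n$ on $\mathcal P_{A\vartheta_n}$, where $c$ and $C$ do not depend on $A$. On the event that there are enough pairs, the average score has conditional variance at most $C\vartheta_n^2$.

Reject when the average exceeds $A_0\vartheta_n$, taking the average to be zero if there are no pairs. Choose $A_0$ large, and then $A$ large. By Chebyshev's inequality, both error probabilities are at most $\alpha/2+o(1)$. ∎
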